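# Mergers Without Synergies Can Benefit Everyone: Capacity and Technology Portfolios in Supply Function Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a merger that creates no synergies help consumers? I study firms with convex costs and finite capacities that bid supply schedules under a price ceiling. I compare ex post equilibria before and after a merger, whenever both exist. With any number of firms and any technology portfolios, a merger without synergies lowers the price at one demand level only if it raises the price at a lower one. However, if a single-technology firm holds capacity back until the ceiling, its markup averaged uniformly over demand levels does not depend on how its rivals are organized. When such a firm stays outside the merger, all outsiders use its technology, and nothing is offered below its cost, every merger without synergies raises expected consumer surplus under uniform inelastic demand. Whether firms would propose a merger that helps consumers depends on technology. With inelastic demand and one technology, every profitable merger harms consumers. For any two technologies, there are markets in which a merger without synergies makes consumers, the parties, and every strategic rival strictly better off over a range of demand.

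## 1 Introduction

Merging firms often say that together they will be a stronger competitor to the market leader. Heinz and Beech-Nut said so about Gerber, and T-Mobile and Sprint said so about Verizon and AT&T. Economists treat this argument as a claim about efficiencies. The reason is a theorem of Farrell and Shapiro (1990): in Cournot competition, a merger that only pools existing plants raises the price.

Fioretti, He and Tamayo (2026), henceforth FHT, give grounds to doubt this presumption when firms bid supply schedules, as they do in electricity markets. In their duopoly, moving a little high-cost capacity to a constrained low-cost firm raises concentration and lowers prices. Their experiment stops short of a merger in two ways. It leaves the number of competitors unchanged, and, as Section 4 notes, it reduces the two firms' joint profit. An authority needs to know what happens when a competitor disappears, and whether a deal that firms want can ever help consumers.

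This paper answers both questions in FHT's model, extended to many firms, general convex costs, and price-responsive demand. The comparisons apply whenever a supply function equilibrium exists before and after the merger.

I first identify the part of the Farrell–Shapiro theorem that survives. For any portfolios, a price cut at one demand level must be accompanied by a price increase at a lower level. Unlike a partial transfer, a merger without synergies never shifts the whole price curve down.

The second result is a conservation law. At most one firm withholds capacity until the price reaches its ceiling. This firm can always serve one more unit of demand at the going price, so its profit grows with demand at a rate equal to its markup. Its profit is zero when there is no demand. It is the full scarcity rent when demand exhausts the industry. The organization of its rivals affects neither endpoint. If the firm has one technology, its average markup between these endpoints is therefore fixed. A merger among its rivals can only move markups from one demand level to another.

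The third result signs this movement when the outsiders share a cost curve. Small rivals sell out early and leave the withholding firm unopposed at the peak. A merged rival holds units back, and these units discipline the withholding firm when demand is high. With inelastic demand and arbitrary portfolios, every three-to-two merger without synergies after which the outsider withholds strictly lowers prices on a range of high demand. If the outsider has one technology and nothing is offered below its cost, expected consumer surplus strictly rises under uniform demand. The surplus result holds for any number of parties and any number of outsiders with that technology.

Finally, I ask which of these mergers are profitable, taking demand to be inelastic. With one technology, every profitable merger harms consumers, whatever the capacities and the distribution of demand. With two technologies this fails, however close their costs. I construct markets in which a merger without synergies lowers the price and raises the profits of the parties and of every outsider over an interval of demand. One technology versus two is thus the exact boundary for the inference that a profitable merger without synergies must hurt consumers.

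**Related literature.** Mergers without synergies also harm buyers in differentiated Bertrand competition (Deneckere and Davidson, 1985) and in procurement with buyer power (Loertscher and Marx, 2019). The closest merger analysis is Akgün (2004). In his supply function model, with quadratic costs and no capacity limits, every merger makes all firms reduce supply. Bos and Marini (2022) find in a Bertrand–Edgeworth model that a merger raises prices only if it enlarges the largest seller. Known exceptions to the presumption use other mechanisms, such as a change in the order of moves (Daughety, 1990) or consumers who consider only some sellers (Armstrong and Vickers, 2022). Fabra and Llobet (2024) compare diversified and specialized ownership in a multi-unit auction.

The equilibrium concept is due to Klemperer and Meyer (1989) and was brought to electricity by Green and Newbery (1992). Holmberg (2007) solves the one-technology case with asymmetric capacities. Anderson and Hu (2008) obtain ordering and uniqueness results with asymmetric costs, and Anderson (2013) studies existence. The proofs here compare markets with different numbers of firms without solving either one. They are related to comparison arguments for asymmetric first-price auctions (Lebrun, 2006). The conservation law applies the envelope reasoning of Myerson (1981) and Milgrom and Segal (2002), with the demand shock in the role of a bidder's type.

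Section 2 sets out the model. Section 3 derives the price effects of a merger, and Section 4 studies profitability. Section 5 discusses policy, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Model

**Setup.** There are $N\ge2$ strategic firms. Firm $i$ has capacity $K_i>0$ and a continuous, non-decreasing, convex cost $C_i$ on $[0,K_i]$, with $C_i(0)=0$. Its left and right marginal costs are $c_i^-$ and $c_i^+$, with the conventions $c_i^-(0)=c_i^+(0)$ and $c_i^+(K_i)=\infty$. A *technology* is a block of capacity with constant marginal cost, so a portfolio of technologies gives a piecewise linear $C_i$. A competitive fringe supplies any amount at the price $c^f$, and $c_i^-(K_i)<c^f$ for all $i$.

Demand at price $p$ is $(D-Z(p))_+$. The shock $D\ge0$ is unknown when firms bid. The function $Z$ is continuous and non-decreasing, with $Z(0)=0$. Demand is *inelastic* if $Z=0$, as in FHT. Let $K=\sum_iK_i$, and let $\bar D=K+Z(c^f)$ be the shock that exhausts all capacity at the ceiling.

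Each firm submits a non-decreasing, right-continuous schedule $S_i:[0,c^f]\to[0,K_i]$. Left limits are written $S_i(p-)$, with all left limits at zero set to zero. Define

$$Q=\sum_iS_i,\qquad R_i=Z+\sum_{j\ne i}S_j,$$

so that firm $i$'s residual demand is $D-R_i(p)$. The market price $P(D)$ is the lowest $p$ with $Q(p)+Z(p)\ge D$, or $c^f$ if there is none. Offers below this price are accepted, offers at this price are rationed pro rata, and the fringe is dispatched last. Firm $i$ sells $q_i(D)$ and earns $\pi_i(D)=P(D)q_i(D)-C_i(q_i(D))$.

**Definition 1. Supply function equilibrium (SFE).** A profile of schedules is an SFE if there is no $D\ge0$ at which some firm could earn more with a different schedule.

A firm *withholds* if $S_i(c^f-)<K_i$, that is, if it offers some capacity only at the ceiling. The amount withheld is $K_i-S_i(c^f-)$.

**Proposition 1. Uniqueness.** *A market has at most one SFE. In it, at most one firm withholds.*

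*Proof.* See Appendix A.2. □

This is a version, for the present cost class, of results in Holmberg (2007), Anderson and Hu (2008), and FHT. Its role is to ensure that no comparison below depends on equilibrium selection.

**Definition 2. Merger without synergies.** Let $M$ be a set of at least two firms, the *parties*, with at least one *outsider* remaining. Pooling the parties' plants gives capacity $K_M=\sum_{i\in M}K_i$ and cost

$$C_M(q)=\min\Big\{\sum_{i\in M}C_i(q_i):\ \sum_{i\in M}q_i=q,\ 0\le q_i\le K_i\Big\}.$$

A merger without synergies replaces the parties by one firm with capacity $K_M$ and a cost $\tilde C_M$ that satisfies the assumptions above and has $\tilde c_M^-\ge c_M^-$.

The leading case is $\tilde C_M=C_M$. As in Farrell and Shapiro (1990), the merged firm may reallocate output among its plants, but no plant becomes cheaper. Tildes denote post-merger values.

With many asymmetric firms, the first-order conditions can call for a decreasing schedule, so existence is not guaranteed. Sections 3 and 4 assume that an SFE exists before and after the merger. It does so with one technology and inelastic demand (Holmberg, 2007), and I construct it for the two-technology markets of Section 4.

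## 3 The Price Effects of a Merger

### 3.1 What Remains of the Standard Result

**Proposition 2. Prices rise first.** *Consider any merger without synergies. If $\tilde P(D)<P(D)$, then $\tilde P(D')>P(D')$ for some $D'<D$.*

*Proof.* See Appendix A.3. □

A firm is willing to supply more at a given price only if its rivals' supply is more responsive there. The same holds for the merged firm relative to its former members, because it has more inframarginal units and no cheaper way to expand. Hence, if every firm ever faced more rival supply than before the merger, the expansion would sustain itself all the way to the ceiling. That is impossible, since all firms but one were already at capacity there. A price cut with no earlier price increase would start exactly such an expansion.

### 3.2 A Conservation Law

**Proposition 3. Conservation of the markup.**

1. *If firm $s$ withholds, then*
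$$\int_0^{\bar D}\big(P-c_s^+(q_s)\big)_+\,dD\ \le\ c^fK_s-C_s(K_s)\ \le\ \int_0^{\bar D}\big(P-c_s^-(q_s)\big)_+\,dD .$$
*In particular, if $s$ has a single technology with cost $c$, then*
$$\int_0^{\bar D}(P(D)-c)_+\,dD=(c^f-c)K_s. \tag{1}$$

2. *Let demand be inelastic, let $\underline c$ and $\bar c$ be the lowest and highest marginal costs of the strategic firms' capacity, and let $\Gamma=(c^f-\underline c)/(c^f-\bar c)$. Firm $s$ withholds if $K-K_j>\Gamma(K-K_s)$ for every $j\ne s$.*

*Proof.* See Appendix A.4. □

The number of rivals, their costs, and the division of plants among them do not appear in (1). As long as $s$ keeps withholding, any increase in its markup caused by reorganizing its rivals is exactly offset at other demand levels.

*Part 2* gives a condition on primitives. With one technology it says that $s$ is strictly the largest firm. In a duopoly it reads $K_s>\Gamma K_j$, which matches FHT's threshold for abundance.

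### 3.3 Mergers Against a Withholding Firm

To locate the offsetting price cuts, I restrict the outsiders and leave the parties' portfolios arbitrary. Say that the outsiders *share a cost curve* if there is a largest outsider $s$ such that $C_j=C_s$ on $[0,K_j]$ for every outsider $j$. This always holds with a single outsider, and hence in every three-to-two merger.

Consumer surplus, relative to buying from the fringe, is $\int_{P(D)}^{c^f}(D-Z(p))_+\,dp$. Let $V(D)=\sum_iq_i(D)$ be the pre-merger volume, which is non-decreasing.

**Proposition 4. Who gains.** *Consider a merger without synergies in which the outsiders share a cost curve.*

1. *The largest outsider $s$ earns weakly more at every $D$.*

2. *If $s$ withholds after the merger, it withheld at least as much before. If, in addition, $s$ is the only outsider and demand is inelastic, it withheld strictly more, and $\tilde P(D)<P(D)=c^f$ on the non-empty interval $Q(c^f-)<D<\tilde Q(c^f-)$.*

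3. *Suppose that $s$ withholds after the merger, that it has a single technology with cost $c$, and that nothing was offered below $c$ before the merger. Then $\tilde P\neq P$, and*
$$\int_0^D(\tilde P-P)\ge0\quad\text{for all }D\le\bar D,\ \text{with equality at }\bar D. \tag{2}$$
*If $D$ has a bounded density $f$, it follows that:*

   a. *The expected price weakly falls if $f$ is non-decreasing on $[0,\bar D]$, and weakly rises if $f$ is non-increasing there.*

   b. *Expected consumer surplus weakly rises if $fV$ is non-decreasing on $[0,\bar D]$. With inelastic demand, it strictly rises if $Df(D)$ is strictly increasing there.*

*Proof.* See Appendix A.5. □

Nothing is offered below $c$ if no firm has a cheaper technology. The same holds if demand is inelastic and only one firm has a cheaper technology, as FHT's efficient leader does. Both facts follow from Lemma A.1.

*Part 3* reverses the standard conclusion for a whole class of mergers. Suppose demand is inelastic and uniform between zero and total capacity. Every merger in the class leaves the expected price unchanged and moves high prices toward states in which consumers buy less. Every one of them therefore strictly benefits consumers.

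> **Example 1: A three-to-two merger.** Three firms have zero cost and capacities $3$, $1$, and $1$. Demand is inelastic and uniform on $[0,5]$, and $c^f=1$.
>
> *Before.* Below the ceiling each firm bids $\sqrt p$, so $P(D)=\min\{D^2/9,1\}$.
>
> *After the two small firms merge.* Below the ceiling both firms bid $2p$, so $\tilde P(D)=\min\{D/4,1\}$.
>
> The price rises for $0<D<9/4$ and falls for $9/4<D<4$. The expected price is $3/5$ in both markets, which is the large firm's capacity share. The capacity HHI rises from 4,400 to 5,200. Expected consumer surplus rises from $9/20$ to $8/15$, or by 18.5%.

## 4 The Role of a Second Technology

An authority reviews only the deals that firms propose. The merger in Example 1 lowers the parties' expected profit.

FHT's price-reducing transfer has the same feature. Let $\kappa$ be the slope of the linear part of their schedules, which the transfer raises, and let $d=c^h-c^l$ be the cost gap. Joint profit is $dD$ for $D\le\kappa d$. It is $D^2/(2\kappa)+\kappa d^2/2$ on the linear part, where $D>\kappa d$. It moves with the price once low-cost capacity is exhausted. In each range it is non-increasing in $\kappa$.

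The next result determines when the interests of the parties and of consumers must conflict. Let $G(D)=\tilde\pi_M(D)-\sum_{i\in M}\pi_i(D)$ be the parties' gain.

**Proposition 5. Profitable mergers.** *Let demand be inelastic and $\tilde C_M=C_M$.*

1. *Suppose all strategic firms have the same single technology. For any capacities and any merger, there is $\theta>0$ such that*
$$G(D)\le\theta\,D\,\big(\tilde P(D)-P(D)\big)\quad\text{for all }D. \tag{3}$$
*Hence, for every distribution of demand, a merger that raises the parties' expected profit lowers expected consumer surplus.*

2. *Take any costs $0\le c^l<c^h<c^f$. There is a market with at most four strategic firms, using only the technologies $c^l$ and $c^h$, and a merger of two of them, such that an SFE exists before and after the merger. On an open interval of demand levels, the merger strictly lowers the price, strictly raises the parties' joint profit, and strictly raises the profit of every outsider. Three firms suffice if $c^f-c^l<4(c^h-c^l)$.*

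*Proof.* See Appendix A.6. □

The changes in profit and surplus are bounded in $D$. The merger in *Part 2* therefore benefits all these groups in expectation for every demand distribution with enough mass on the interval, including distributions with full support.

The construction merges a low-cost firm with a small high-cost firm. Before the merger, the high-cost plant runs while cheap capacity is still unsold. The merged firm moves that plant to the top of its schedule, which has two effects. Cheap output replaces expensive output, so total surplus rises. The plant also becomes a reserve for the peak, which lets the merged firm bid its cheap capacity more aggressively, as in FHT. At intermediate demand, the second effect lowers the price, and the cost saving is large enough for all firms to gain as well. With one technology there is no saving to share.

> **Example 2: A merger that benefits everyone.** Take FHT's costs, $(c^l,c^h,c^f)=(0,1,2)$. Firm 1 has 5 units of low-cost capacity, and Firm 2 has 0.5 units of high-cost capacity. The outsider has 10 units of low-cost capacity. Firms 1 and 2 merge. At $D=7$:
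>
> | | Before | After |
> |---|---|---|
> | Price | 1.300 | 1.278 |
> | Parties' profit | 4.375 | 4.474 |
> | Outsider's profit | 4.225 | 4.474 |
>
> The demand level at which the price reaches the ceiling rises from 10.5 to 11.5. Appendix A.7 gives both equilibria in closed form.

## 5 Discussion

**Merger screens.** Under the conditions of Proposition 4.3, the effect of a given merger on consumers changes sign with the distribution of demand. It is harmful when demand is usually low and beneficial when enough weight lies where prices fall. No screen based only on capacities and costs can sign it. An authority should ask whether the withholding firm is a party, and how often demand approaches capacity.

**Efficiency claims.** The proofs of the weak inequalities in Proposition 4 also apply when $M$ is a single firm whose marginal cost rises. Take a merger covered by Part 3, with uniform inelastic demand, and now lower the merged firm's marginal costs at fixed capacity. If an SFE still exists, this synergy leaves the expected price unchanged and weakly lowers expected consumer surplus. In this setting the loss of a competitor helps consumers and the cost reduction does not.

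**Evidence from rivals.** Gains to rivals are often read as a sign that a merger is anticompetitive, following the test in Eckbo (1983). Propositions 4 and 5 show that rivals and consumers can gain together.

## 6 Conclusion

When capacity-constrained firms bid schedules, a merger without synergies cannot lower all prices, but it can lower the prices that matter most to consumers. With inelastic demand and one technology, the parties never gain from such a merger. With two technologies they can, along with every rival.

Three questions remain open. I do not know whether the surplus comparison in Proposition 4 extends to outsiders with different cost curves. Markets with no ex post equilibrium need a different analysis. Finally, costs and capacities are fixed here, whereas a merger may also change investment and the value of stored water.

## References

Akgün, U. (2004). Mergers with supply functions. *Journal of Industrial Economics*, 52, 535–546.

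Anderson, E. J. (2013). On the existence of supply function equilibria. *Mathematical Programming*, 140, 323–349.

Anderson, E. J. and Hu, X. (2008). Finding supply function equilibria with asymmetric firms. *Operations Research*, 56, 697–711.

Armstrong, M. and Vickers, J. (2022). Patterns of competitive interaction. *Econometrica*, 90, 153–191.

Bos, I. and Marini, M. A. (2022). Oligopoly pricing: The role of firm size and number. MPRA Paper 115800.

Daughety, A. F. (1990). Beneficial concentration. *American Economic Review*, 80, 1231–1237.

Deneckere, R. and Davidson, C. (1985). Incentives to form coalitions with Bertrand competition. *RAND Journal of Economics*, 16, 473–486.

Eckbo, B. E. (1983). Horizontal mergers, collusion, and stockholder wealth. *Journal of Financial Economics*, 11, 241–273.

Fabra, N. and Llobet, G. (2024). Fossil fuels and renewable energy: Mix or match? Working paper.

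Farrell, J. and Shapiro, C. (1990). Horizontal mergers: An equilibrium analysis. *American Economic Review*, 80, 107–126.

Fioretti, M., He, J. and Tamayo, J. (2026). Capacity, technology portfolios, and the paradox of concentration. arXiv:2407.03504, version of June 2026.

Green, R. J. and Newbery, D. M. (1992). Competition in the British electricity spot market. *Journal of Political Economy*, 100, 929–953.

Holmberg, P. (2007). Supply function equilibrium with asymmetric capacities and constant marginal costs. *Energy Journal*, 28(2).

Klemperer, P. D. and Meyer, M. A. (1989). Supply function equilibria in oligopoly under uncertainty. *Econometrica*, 57, 1243–1277.

Lebrun, B. (2006). Uniqueness of the equilibrium in first-price auctions. *Games and Economic Behavior*, 55, 131–151.

Loertscher, S. and Marx, L. M. (2019). Merger review for markets with buyer power. *Journal of Political Economy*, 127, 2967–3017.

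Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica*, 70, 583–601.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6, 58–73.

## A Theoretical Appendix

### A.1 Preliminaries and Lemmas

**Best responses.** Call a pair $(t,q)\in[0,c^f]\times[0,K_i]$ *attainable* for firm $i$ at $D$ if $q+R_i(t-)\le D$. Whatever the firm bids, its price and sales form an attainable pair. Conversely, suppose $(t,q)$ is attainable with $t,q>0$. By offering exactly $q$ at a price just below $t$, the firm sells all of it at no less than that price. Offering nothing secures zero. A profile is therefore an SFE if and only if, for all $i$ and $D$,

$$\pi_i(D)=\max\{tq-C_i(q):(t,q)\text{ attainable at }D\}. \tag{A1}$$

At $D=S_i(p)+R_i(p)$, the firm sells $S_i(p)$ at a price of at most $p$, and $(p,S_i(p))$ is attainable. In an SFE this pair is therefore a maximizer at that $D$.

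**Notation.** Firm $i$ has *slack* at $p$ if $c_i^+(S_i(p))<p$. Inequalities between differentials are inequalities between Lebesgue–Stieltjes measures, so they include jumps.

**Lemma A.1.** *In an SFE:*

1. *If $S_i(p)>0$, then $c_i^-(S_i(p))<p$. For almost every such $p$,*
$$S_i(p)\le\big(p-c_i^-(S_i(p))\big)R_i'(p). \tag{A2}$$
2. *If $i$ has slack at $p<c^f$, then $R_i$ is Lipschitz near $p$. For almost every $p$ with $S_i(p)<K_i$,*
$$\big(p-c_i^+(S_i(p))\big)R_i'(p)\le S_i(p). \tag{A3}$$
3. *$S_i(0)=0$ and $S_i(c^f)=K_i$. At each price, including $c^f$, at most one schedule jumps.*

*Proof. Part 1.* Let $q=S_i(p)>0$, and let $R_i$ be differentiable at $p<c^f$. For $t$ slightly above $p$, put $\Delta=R_i(t-)-R_i(p)$. The pair $(t,q-\Delta)$ is attainable at $D=q+R_i(p)$, so

$$(t-p)q\le t\Delta-[C_i(q)-C_i(q-\Delta)].$$

Dividing by $t-p$ and letting $t\downarrow p$ gives (A2).

Now suppose $S_i(p)>0$ and $c_i^-(S_i(p))\ge p$. Then $p<c^f$, and (A2) gives $R_i'(t)\ge S_i(p)/(t-p)$ for almost every $t>p$. This is not integrable, although $R_i$ is monotone and bounded.

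*Part 2.* By right-continuity, there are $\eta>0$ and an open interval $U\ni p$ such that $S_i(t')+\eta\le K_i$ and $t-c_i^-(S_i(t')+\eta)\ge\eta$ for all $t,t'\in U$. For $t<t'$ in $U$, put $\Delta=\min\{\eta,R_i(t')-R_i(t)\}$. The pair $(t,S_i(t')+\Delta)$ is attainable at $D=S_i(t')+R_i(t')$, so

$$\eta\Delta\le\big(t-c_i^-(S_i(t')+\Delta)\big)\Delta\le(t'-t)S_i(t').$$

For small $t'-t$ this forces $\Delta<\eta$, so $R_i$ is Lipschitz with constant $K_i/\eta$. Letting $t\uparrow t'$ gives (A3) at points of differentiability. Without slack, (A3) is trivial.

*Part 3.* Part 1 gives $S_i(0)=0$. For large $D$, the pair $(c^f,K_i)$ is the unique maximizer in (A1), so $S_i(c^f)=K_i$.

Suppose $S_i$ and another schedule both jump at $p$, and take $D$ strictly inside the jump of $Q+Z$. Both firms are rationed, so $q_i<S_i(p)$ and $q_i+R_i(p-)<D$. A slightly larger quantity is attainable at $p$, and it is more profitable by Part 1. This contradicts (A1). □

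**Lemma A.2.** *Let $(S,R)$ belong to a firm with marginal costs $c^\pm$ in an SFE. Let $(\hat S,\hat R)$ belong to a firm with marginal costs $\hat c^\pm$ in an SFE, possibly of another market. Let $B\subset[0,c^f)$ be a Borel set on which $\hat S>S$ and $\hat c^-(\hat S)\ge c^+(S)$. Then $R$ is continuous at each point of $B$, and*

$$d\hat R-dR\ge\frac{\hat S-S}{c^f}\,dp\quad\text{on }B.$$

*Proof.* On $B$, put $\gamma=\hat c^-(\hat S)$. Lemma A.1.1 gives $\gamma<p$, so the first firm has slack. By Lemma A.1.2, $dR$ is absolutely continuous on $B$ with density at most $S/(p-\gamma)$. Since $\hat R$ is monotone, (A2) gives $d\hat R\ge\hat S\,dp/(p-\gamma)$. Finally, $0<p-\gamma\le c^f$. □

If the two firms have the same cost function, the condition on marginal costs follows from $\hat S>S$.

**Lemma A.3.** *Let $y$ be right-continuous and of bounded variation on $[a,b]$, with $y(a)\ge\eta$. If $dy\ge0$ on $\{y<\eta\}$, then $y\ge\eta$ on $[a,b]$.*

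*Proof.* Suppose $y(t)<\eta$, and let $u=\sup\{r\le t:y(r)\ge\eta\}$. Then $y<\eta$ on $(u,t]$, so $y(u)\le y(t)<\eta$. Hence $u>a$ and $y(u-)\ge\eta$. Thus $y$ jumps down at a point of $\{y<\eta\}$, a contradiction. □

**Lemma A.4.** *In an SFE, if $K_j\le K_s$ and $C_j=C_s$ on $[0,K_j]$, then $S_j=\min\{K_j,S_s\}$ and $q_j=\min\{K_j,q_s\}$.*

*Proof.* Let $j\ne s$ and $w=S_s-S_j=R_j-R_s$. Lemma A.2 gives $dw\ge0$ on $\{w<0\}$, so $w\ge0$ by Lemma A.3. On the initial interval where $S_j<K_j$, Lemma A.2 also gives $dw\le0$ on $\{w>0\}$, so $w=0$ there. This proves the first claim.

A jump of $S_j$ would be a jump of $S_s$ too, so $S_j$ is continuous by Lemma A.1.3. Hence $q_j$ equals both $\min\{K_j,S_s(P-)\}$ and $\min\{K_j,S_s(P)\}$. The second claim follows because $S_s(P-)\le q_s\le S_s(P)$. □

**Lemma A.5.** *In an SFE, $\pi_i$ is non-decreasing and Lipschitz, with $\pi_i(0)=0$ and $\pi_i(\bar D)=c^fK_i-C_i(K_i)$. For almost every $D$,*

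$$\pi_i'\ge P-c_i^+(q_i)\ \text{ if }q_i<K_i,\qquad \pi_i'\le P-c_i^-(q_i)\ \text{ if }q_i>0,\qquad \pi_i'=0\ \text{ if }q_i=0.$$

*Proof.* The attainable set grows with $D$. If $D$ falls by $\epsilon$, the firm can sell $\epsilon$ less, or nothing, and lose at most $c^f\epsilon$. The endpoint values follow from (A1).

The pair $(P(D),q_i(D)+\epsilon)$ is attainable at $D+\epsilon$ for either sign of $\epsilon$, provided the quantity lies in $[0,K_i]$. This gives the two inequalities wherever $\pi_i$ is differentiable. If $q_i(D)=0$, then $\pi_i$ vanishes on $[0,D]$. □

**Lemma A.6.** *Let demand be inelastic. Suppose the schedules are non-decreasing, are absolutely continuous on $[0,c^f)$, and satisfy (A2), (A3), and Part 3 of Lemma A.1. Then they form an SFE.*

*Proof.* By (A2), $Q$ is strictly increasing once it is positive. Fix $i$ and $D>0$. If $D\ge K_i+R_i(c^f-)$, the firm sells $K_i$ at $c^f$, which is optimal.

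Otherwise, take any attainable pair. Raise its price until the constraint binds or the price is $c^f$, and in the latter case raise its quantity until the constraint binds. Profit does not fall. It therefore suffices to consider the curve $q(t)=D-R_i(t-)$, on the interval of prices where $0\le q(t)\le K_i$. The market outcome lies on this curve.

Profit along the curve is absolutely continuous. Its derivative is almost everywhere $q(t)-(t-\gamma)R_i'(t)$, where $\gamma$ is a marginal cost at $q(t)$. For $t<P(D)$, we have $q(t)>S_i(t)$, so $\gamma\ge c_i^+(S_i(t))$ and the derivative is non-negative by (A3). For $t>P(D)$, we have $q(t)<S_i(t)$, and the derivative is non-positive by (A2). Hence (A1) holds. □

### A.2 Proof of Proposition 1

A withholding firm's schedule jumps at $c^f$, so at most one firm withholds by Lemma A.1.3.

Take two SFE of the same market, and put $x_i=\hat S_i-S_i$, $y_i=\sum_{j\ne i}x_j$, and $E=\sum_{i<j}x_ix_j$. Lemma A.2, applied in both directions, gives $x_i\,dy_i\ge x_i^2\,dp/c^f$ on $[0,c^f)$. By the product rule for right-continuous functions,

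$$E(c^f-)=\sum_i\int_{[0,c^f)}x_i\,dy_i-\sum_{p<c^f}\ \sum_{i<j}\Delta x_i(p)\,\Delta x_j(p),$$

where $\Delta$ denotes a jump.

At most one firm jumps at $p$ in each equilibrium. The vector $\Delta x(p)$ thus has at most one positive and one negative entry, and each inner sum is non-positive. Therefore $E(c^f-)\ge\sum_i\int x_i^2\,dp/c^f$.

At most one firm withholds in each equilibrium, so $x(c^f-)$ also has at most one positive and one negative entry. Hence $E(c^f-)\le0$. It follows that $x=0$ almost everywhere, and everywhere by right-continuity. □

### A.3 Proof of Proposition 2

Let $I$ range over the outsiders and the block $M$, and let $n\ge2$ be the number of these indices. Before the merger, write $S_M=\sum_{i\in M}S_i$ and $R_M=Z+\sum_{j\notin M}S_j$. On $[0,c^f)$, define

$$x_I=\tilde S_I-S_I,\qquad y_I=\tilde R_I-R_I=\sum_{J\ne I}x_J,\qquad X=\tilde Q-Q.$$

Then $X=x_I+y_I$ for every $I$, and $\sum_Iy_I=(n-1)X$.

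**Lemma A.7.** *For every $I$, on the set $\{x_I>0\}$, the function $R_I$ is continuous and $dy_I\ge x_I\,dp/c^f$. For an outsider $j$, also $dy_j\le x_j\,dp/c^f$ on $\{x_j<0\}$.*

*Proof.* For outsiders this is Lemma A.2. For $M$, suppose $q=\tilde S_M(p)>S_M(p)$, and let $(\hat q_i)$ attain the minimum that defines $C_M(q)$. Some party has $\hat q_i>S_i(p)$. The pooled firm can reduce output at that party's plants alone, so $c_M^-(q)\ge c_i^-(\hat q_i)$. Hence

$$\tilde c_M^-(q)\ge c_M^-(q)\ge c_i^-(\hat q_i)\ge c_i^+(S_i(p)).$$

Thus $\{x_M>0\}$ is a finite union of Borel sets, on each of which Lemma A.2 compares the merged firm with one party $i$. Since $0\le dR_M\le dR_i$, on that set $R_M$ is continuous and

$$dy_M\ge d\tilde R_M-dR_i\ge\frac{\tilde S_M-S_i}{c^f}\,dp\ge\frac{x_M}{c^f}\,dp.\qquad\square$$

**Lemma A.8.** *There is no $p<c^f$ at which $X(p)>0$ and $y_I(p)\ge0$ for all $I$.*

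*Proof.* Suppose there is. For each $I$, either $y_I(p)>0$ or $x_I(p)=X(p)>0$. By right-continuity and Lemma A.7, every $y_I$ is positive just above $p$. Choose $a$ there, and let $\eta=\min_Iy_I(a)>0$. Let $b\le c^f$ be the largest price such that $\min_Iy_I\ge\eta$ on $[a,b)$. Suppose $b<c^f$.

First, $\min_Iy_I(b)\ge\eta$. This is clear if $b=a$, or if no pre-merger schedule jumps at $b$. Otherwise exactly one pre-merger firm jumps there. Let $J$ be its index, with $J=M$ if it is a party. For $I\ne J$, the function $R_I$ jumps at $b$, so $x_I(b)\le0$ by Lemma A.7. Hence $y_J(b)\le0$. But $R_J$ does not jump, so $y_J(b)\ge y_J(b-)\ge\eta$. This case is therefore impossible.

It follows that $X(b)\ge n\eta/(n-1)>\eta$, so $X>\eta$ on some interval $[b,b+\epsilon]$. On that interval, $y_I<\eta$ implies $x_I>0$. Lemmas A.7 and A.3 then give $y_I\ge\eta$ throughout it, contradicting the choice of $b$.

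Hence $b=c^f$, and $y_I(c^f-)\ge\eta$ for all $I$. At most one firm withholds before the merger, so there is an index $J$ such that every firm outside $J$ is at capacity at $c^f-$. These firms cannot supply more after the merger. Thus $y_J(c^f-)\le0$, a contradiction. □

To prove the proposition, suppose $b=\tilde P(D)<P(D)$. Then $\tilde Q(b)+Z(b)\ge D>Q(b)+Z(b)$, so $X(b)>0$.

Suppose $X\ge0$ on $[0,b]$. There, $y_I<0$ implies $x_I>0$, so Lemmas A.7 and A.3 give $y_I(b)\ge0$ for all $I$. This contradicts Lemma A.8.

Hence $X(a)<0$ for some $a<b$. At $D'=Q(a)+Z(a)<D$, we have $P(D')\le a<\tilde P(D')$. □

### A.4 Proof of Proposition 3

*Part 1.* If $s$ withholds, all other firms are at capacity at $c^f-$, and $q_s(D)<K_s$ for every $D<\bar D$. Lemma A.5 then gives, almost everywhere on $[0,\bar D]$,

$$(P-c_s^+(q_s))_+\le\pi_s'\le(P-c_s^-(q_s))_+ .$$

Integrating proves the claim. With a single technology it also gives

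$$\pi_s(D)=\int_0^D(P-c)_+\qquad\text{for }D\le\bar D. \tag{A4}$$

*Part 2.* On $[0,K]$, the functions $q_i$ are non-decreasing and sum to $D$, so they are Lipschitz with $0\le q_i'\le1$. Put $W=\int_0^K(c^f-P)\,dD$ and $\gamma_i=P-\pi_i'$. By Lemma A.5,

$$W=c^f(K-K_i)+C_i(K_i)-\int_0^K\gamma_i\,dD.$$

For firm $s$, let $g=c_s^-(q_s)$ where $q_s>0$, and $g=\underline c$ elsewhere. Since $P\ge\underline c$ for $D>0$, Lemma A.5 gives $\gamma_s\ge g\ge\underline c$. Also $C_s(K_s)=\int gq_s'$. Hence

$$W\le c^f(K-K_s)-\int_0^Kg\,(1-q_s')\,dD\le(c^f-\underline c)(K-K_s).$$

Suppose some $j\ne s$ has $q_j<K_j$ on $[0,K)$. Then $\gamma_j\le c_j^+(q_j)\le\bar c$, and the same calculation gives $W\ge(c^f-\bar c)(K-K_j)$. This contradicts the hypothesis.

So there is $D<K$ at which all rivals of $s$ are at capacity and $0<q_s(D)<K_s$. The pair $(c^f,q_s(D))$ is attainable, so $P(D)=c^f$. Therefore $S_s(c^f-)\le q_s(D)<K_s$. □

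### A.5 Proof of Proposition 4

The strict conclusions use the following lemma, which requires at least two parties.

**Lemma A.9.** *Let $b\le c^f$. If $S_M(p)<K_M$ for all $p<b$, and $S_M(b-)=\tilde S_M(b-)=K_M$, then $y_M$ is strictly increasing just below $b$.*

*Proof.* Put $\gamma=c_M^-(K_M)$. Then $\gamma\ge c_i^-(K_i)$ for every party, and $\gamma<b$ by Lemma A.1.1 applied to the merged firm. At each $p\in(\gamma,b)$, some party is below capacity and so has slack. By Lemma A.1.2, $R_M$ is locally Lipschitz there, with

$$R_M'\le\frac{\max_{i\in M}K_i}{p-\gamma}.$$

By (A2), $\tilde R_M'\ge\tilde S_M/(p-c_M^-(\tilde S_M))$ almost everywhere near $b$. Since $c_M^-$ is left-continuous, this bound tends to $K_M/(b-\gamma)$ as $p\uparrow b$. The claim follows from $K_M>\max_{i\in M}K_i$. □

*Part 1.* I show that $y_s\le0$ on $[0,c^f)$. The merger then enlarges the attainable set of $s$, and (A1) gives the claim.

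Suppose $y_s(p)>0$ and $x_s(p)\ge0$ at some $p$. Lemma A.4, applied before and after the merger, gives $0\le x_j(p)\le x_s(p)$ for every outsider $j$. Hence, at $p$,

$$y_j\ge y_s>0,\qquad y_M=\sum_{j\notin M}x_j\ge0,\qquad X=x_s+y_s>0.$$

This contradicts Lemma A.8. So $x_s<0$ wherever $y_s>0$. Lemma A.7 gives $dy_s\le0$ there, and Lemma A.3, applied to $-y_s$, gives $y_s\le0$.

*Part 2.* If $s$ withholds after the merger, its rivals are then at capacity at $c^f-$. Hence $y_s(c^f-)\ge0$, and so $y_s(c^f-)=0$. If $x_s$ were negative on an interval just below $c^f$, then $y_s$ would decrease strictly to zero there, contradicting $y_s\le0$. Thus $x_s(c^f-)\ge0$, which is the first claim.

Now let $s$ be the only outsider and let $Z=0$. Then $S_M(p)<K_M$ for all $p<c^f$. Otherwise $R_s$ would be constant just below $c^f$, and (A2) would force $S_s=0$ there. Every $R_i$ would then be constant there, violating (A2) for the parties.

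Lemma A.9 now shows that $x_s=y_M$ is strictly increasing just below $c^f$. If $x_s(c^f-)=0$, then $x_s$ is negative there, which was just ruled out. Hence $X(c^f-)=x_s(c^f-)>0$, and the price comparison follows from market clearing.

*Part 3.* By Part 2, $s$ withholds in both equilibria. Since $Q=0$ below $c$, we have $X\ge0$ there. The final argument of Appendix A.3 then gives $X=0$ there. So $P$ and $\tilde P$ coincide whenever either is below $c$, and (A4) gives

$$A(D):=\int_0^D(\tilde P-P)=\tilde\pi_s(D)-\pi_s(D).$$

This is non-negative by Part 1 and zero at $\bar D$ by Lemma A.5, which proves (2).

Suppose $\tilde P=P$, so that $X=0$. For each outsider, $x_j=-y_j$, and Lemmas A.7 and A.3 give $y_j=0$. Hence $x_M=y_M=0$. On the other hand, nothing is offered below $c$ and at most one party jumps at $c$, so $S_M(c)<K_M$. Firm $s$ has slack on $(c,c^f)$, so $S_M$ is continuous there, and $S_M(c^f-)=K_M$. Lemma A.9 therefore applies at the first price $b$ with $S_M(b)=K_M$, and it contradicts $y_M=0$. Thus $\tilde P\ne P$. Both price functions are left-continuous, so $A$ is not identically zero.

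For $D\ge\bar D$, both prices equal $c^f$. For bounded monotone $h$, integration by parts gives

$$\int_0^{\bar D}h\,(\tilde P-P)\,dD=-\int_0^{\bar D}A\,dh.$$

Taking $h=f$ proves (a). Consumer surplus is convex in the price, with derivative $-V(D)$ at $P(D)$. Its change is therefore at least $-V(\tilde P-P)$, and taking $h=fV$ proves the weak claim in (b). With inelastic demand, $V(D)=D$ on $[0,\bar D]$. If $Df(D)$ is strictly increasing, then $\int A\,dh>0$, because $A$ is continuous, non-negative, and not identically zero. □

### A.6 Proof of Proposition 5

#### A.6.1 One Technology

Measure prices net of the common cost.

*Step 1: equilibrium prices.* Let $u(D)$ be the output of a largest firm before the merger. By Lemma A.4, firm $i$ sells $\min\{K_i,u\}$, so $\sum_i\min\{K_i,u\}=D$ on $[0,K]$. For $D<K$, let $n(D)$ be the number of firms with $K_i>u(D)$. Then $u$ is convex, with right derivative $1/n$. Lemma A.5 gives $(Pu)'=P$. Hence $P$ is positive and continuous on $(0,K]$, it equals the ceiling at $K$, and

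$$(\ln P)'=\frac{1-1/n}{u}. \tag{A5}$$

This is the equilibrium of Holmberg (2007). Define $\tilde u$ and $\tilde n$ in the same way after the merger.

*Step 2: a first bound.* Since $\min\{K_M,t\}\le\sum_{i\in M}\min\{K_i,t\}$, we have $\tilde u\ge u$. Outsiders thus sell weakly more after the merger, and $\tilde q_M\le q_M:=\sum_{i\in M}q_i$.

Let $D_1\le K$ satisfy $\tilde u(D_1)=K_M$. On $[D_1,K)$, the parties sell $K_M$ in both markets, so $u=\tilde u$ and, by (A5), $P=\tilde P$. Both sides of (3) therefore vanish for all $D\ge D_1$. On $(0,D_1)$,

$$G=\tilde P\tilde u-Pq_M\le\frac{\tilde u}{D}\cdot D(\tilde P-P), \tag{A6}$$

and the share $\tilde u/D$ is non-decreasing by convexity.

*Step 3: once the price ratio rises, the merger is unprofitable.* By (A5), the right derivative of $\ln(\tilde P/P)$ is

$$\phi=\frac{1-1/\tilde n}{\tilde u}-\frac{1-1/n}{u}.$$

Suppose $\phi(D')>0$ for some $D'<D_1$. Since $\tilde u\ge u$, this requires $\tilde n>n$. Every outsider below capacity after the merger was also below capacity before it. So at $D'$ all parties were at capacity before the merger, the same $n$ outsiders are below capacity in both markets, and $\tilde n=n+1$.

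Equating total outputs gives $(n+1)\tilde u=K_M+nu$. The inequality $\phi>0$ then becomes $n^2u>(n-1)(K_M+nu)$, or

$$\frac{1-1/n}{u}<\frac1{K_M}.$$

This persists on $[D',D_1)$, because $u$ rises and $n$ falls. On that interval $q_M=K_M$, and

$$\Big(\ln\frac{\tilde P\tilde u}{PK_M}\Big)'=\frac1{\tilde u}-\frac{1-1/n}{u}>0.$$

The logarithm is zero at $D_1$. Hence $G\le0$ on $[D',D_1]$.

*Step 4: the constant.* Let $D_0$ be the infimum of the points of $(0,D_1)$ at which $\phi>0$, or $D_1$ if there are none. Then $\tilde P/P$ is non-increasing on $(0,D_0]$, and $G\le0$ on $[D_0,D_1]$. Near zero, (A5) makes $\tilde P/P$ proportional to $D^{1-|M|}$, which is decreasing and unbounded. Therefore

$$D^*=\sup\{D<D_0:\tilde P(D)>P(D)\}>0.$$

Put $\theta=\tilde u(D^*)/D^*$. There are three cases on $(0,D_1)$:

- If $D\le D^*$, then $\tilde P\ge P$ and $\tilde u/D\le\theta$, so (A6) gives (3).
- If $D>D^*$ and $\tilde P\le P$, then $\tilde u/D\ge\theta$, so (A6) again gives (3).
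- If $D>D^*$ and $\tilde P>P$, then $D\ge D_0$, so $G\le0$ and (3) holds.

The loss of consumer surplus is $D(\tilde P-P)$. Taking expectations in (3) completes the proof. □

#### A.6.2 Two Technologies

Measure prices net of $c^l$. The two costs are then $0$ and $c=c^h-c^l$, and the ceiling is $\bar p=c^f-c^l>c$. Firm 1 has one unit of low-cost capacity. Firm 2 has a small amount $\delta$ of high-cost capacity. These two firms merge. There are $n$ low-cost outsiders:

- If $\bar p<4c$, take $n=1$ and $b=\bar p$, and give the outsider capacity $2$.
- If $\bar p\ge4c$, take $n=2$ and $b=3c$, and give each outsider capacity $\bar p/b$.

I describe schedules below the ceiling and verify them with Lemma A.6.

*Step 1: equilibrium before the merger.* When the $n+1$ low-cost firms each supply $\sigma$ and Firm 2 supplies $\tau$, the first-order conditions are

$$n\sigma'+\tau'=\frac{\sigma}{p},\qquad (n+1)\sigma'=\frac{\tau}{p-c}. \tag{A7}$$

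This linear system has a regular singular point at $c$, with exponents $0$ and $-n/(n+1)$. By the Frobenius theorem, it has an analytic solution with $\sigma(c)=1$ and $\tau(c)=0$. From (A7), $\sigma'(c)=1/((2n+1)c)$ and $\tau'(c)=(n+1)\sigma'(c)$. Both functions are therefore increasing near $c$.

For $a$ slightly above $c$, put $\lambda=(a/b)^{1/n}/\sigma(a)$. By continuity, every small $\delta>0$ equals $\lambda\tau(a)$ for some $a$, with $a\to c$ as $\delta\to0$. Consider these schedules:

| Prices | Firm 1 | Each outsider | Firm 2 |
|---|---|---|---|
| $[0,c]$ | $\lambda(p/c)^{1/n}$ | $\lambda(p/c)^{1/n}$ | $0$ |
| $[c,a]$ | $\lambda\sigma(p)$ | $\lambda\sigma(p)$ | $\lambda\tau(p)$ |
| $[a,b)$ | $(p/b)^{1/n}$ | $(p/b)^{1/n}$ | $\delta$ |
| $[b,\bar p)$, if $n=2$ | $1$ | $p/b$ | $\delta$ |

They are continuous and non-decreasing. Only the outsider in the case $n=1$ withholds. Conditions (A2) and (A3) hold with equality wherever a firm is expanding, and (A3) is trivial for Firm 2 below $c$.

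It remains to check (A2) for firms at capacity. For Firm 1 above $b$, we have $pR_1'=2p/b>1$. For Firm 2, (A7) and $\tau'>0$ give

$$\delta=(a-c)(n+1)\lambda\sigma'(a)\le(a-c)\frac{(n+1)\lambda\sigma(a)}{na}=(a-c)R_2'(a+).$$

On $(a,b)$, the product $(p-c)R_2'$ is proportional to $(1-c/p)p^{1/n}$ and so increases. When $n=2$, the slope $R_2'$ jumps up from $3/(2b)$ to $2/b$ at $b$ and is then constant. Thus (A2) holds for Firm 2 throughout, and the profile is an SFE.

*Step 2: equilibrium after the merger.* Let all $n+1$ firms bid $(p/\hat p)^{1/n}$ up to the price $\hat p$ at which the merged firm exhausts its low-cost capacity. On $[\hat p,\hat p+\ell]$, let the merged firm supply $m$ and each outsider supply $v$, where

$$nv'=\frac{m}{p-c},\qquad (n-1)v'+m'=\frac vp,\qquad m(\hat p)=v(\hat p)=1. \tag{A8}$$

Choose $\hat p$ and $\ell$ to satisfy

$$m(\hat p+\ell)=1+\delta,\qquad \hat p+\ell=b\,v(\hat p+\ell)^{\,n-1}. \tag{A9}$$

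At $\delta=0$, a solution is $(\hat p,\ell)=(b,0)$. There $v'=1/(n(b-c))>0$ and $m'=1/b-(n-1)v'>0$. For $n=2$, the latter equals $1/(3c)-1/(4c)$. Linearizing (A9) at this point gives

$$m'\,d\ell=d\delta,\qquad d\hat p=-b\,m'\,d\ell.$$

By the implicit function theorem, for small $\delta>0$ there is a solution with $\ell>0$, with both schedules increasing, and with

$$\hat p=b(1-\delta)+o(\delta).$$

If $n=1$, the merged firm reaches capacity exactly at the ceiling, and the outsider withholds. If $n=2$, let the outsiders continue with $p/b$ above $\hat p+\ell$, which is continuous by (A9). Condition (A2) for the merged firm then reads $2(p-c)/b\ge1+\delta$. It holds for small $\delta$, since the left side is increasing and starts near $4/3$. By Lemma A.6, this profile is an SFE.

*Step 3: the gains.* Choose $w$ with

$$\frac n{n+1}<w<1,\qquad bw^{n+1}<c<bw^n. \tag{A10}$$

For $n=1$, any $w$ slightly below $\sqrt{c/b}$ works, because $c<b<4c$. For $n=2$, $w=0.68$ works.

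Let $D=(n+1)w$, and let $\delta$ be small. Before the merger, Firm 2 sells $\delta$, and each low-cost firm sells $q=w-\delta/(n+1)$ at the price $bq^n\in(a,b)$. After the merger, each firm sells $w$ low-cost units at the price $\hat pw^n$. Therefore, for each outsider $j$,

$$\begin{aligned}
\tilde P-P&=\hat pw^n-bq^n=-\delta\,bw^{n-1}\Big(w-\frac n{n+1}\Big)+o(\delta),\\
\tilde\pi_j-\pi_j&=\hat pw^{n+1}-bq^{n+1}=\delta\,bw^n(1-w)+o(\delta),\\
G&=\hat pw^{n+1}-bq^{n+1}-\delta(bq^n-c)=\delta\,(c-bw^{n+1})+o(\delta).
\end{aligned}$$

By (A10), for small $\delta$ the first expression is negative and the other two are positive. By continuity, these signs hold on an open interval around $D$. □

### A.7 Equilibria in the Examples

The schedules in Example 1 satisfy Lemma A.6 by direct substitution.

Example 2 is the construction of Appendix A.6.2 with $n=1$, $c=1$, $b=2$, and $\delta=0.1$, with all quantities multiplied by 5. Writing $r=\sqrt{p-1}$, the solution of (A7) is

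$$\sigma=\tfrac12\big[1+(r+r^{-1})\arctan r\big],\qquad \tau=\tfrac12\big[1+(r-r^{-1})\arctan r\big].$$

Both functions are increasing, because $r/(1+r^2)<\arctan r<r$. The equation $(a/2)\,\tau(a)/\sigma(a)=0.1$ gives $a\approx1.28$, which is below the pre-merger price of $1.3$.

Writing $L(p)=\ln\frac p{p-1}$, the solution of (A8) is

$$m=1+(p-1)\big(L(\hat p)-L(p)\big),\qquad v=1+p\big(L(\hat p)-L(p)\big).$$

The condition $m(2)=1.1$ gives $\hat p=(1-e^{-0.1}/2)^{-1}\approx1.826$ and $v(2)=1.2<2$. At $D=7$, each firm sells $3.5$ at the price $0.7\,\hat p\approx1.278$.
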